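\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem*{theorem*}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\GapPS}{\operatorname{Gap}_{\rm PS}}
\newcommand{\GapEVI}{\operatorname{Gap}_{\rm EVI}}
\newcommand{\Val}{\operatorname{Val}}
\newcommand{\Pool}{\operatorname{Val}^{\rm pool}}

\title{Four Samples per Deployment:\\ The Exact Cost of Stabilizing Performative Feedback Loops}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
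A predictor that is put to use changes the data on which it will be judged. A mixture of models is \emph{performatively stable} if no model has lower loss on the data that the mixture induces. Farina and Perdomo showed that such mixtures can be learned under arbitrary feedback. They asked how many samples this takes, and whether samples trade off against deployments.

We answer these questions, constants included, for convex losses in the worst case over the dimension. Let $R$ bound the parameters, $G$ the mean gradients, and $\sigma^2$ the gradient variance. With $K$ deployments of a possibly randomized predictor and $N$ samples, where $2K$ divides $N$, the minimax expected stability gap is exactly
\[
R\left(\frac1{G^2}+\frac{1}{G^2/K+4\sigma^2/N}\right)^{-1/2}.
\]
It is attained by two runs of gradient descent that share no data, and pooling their samples is strictly worse. If $G$ bounds every sample gradient, then four samples per deployment are exactly as good as infinitely many, and the sample complexity is $4G^2R^2/\eps^2-\Theta(GR/\eps)$. The factor $4$ is absent from stochastic convex optimization. It is forced by a fixed distribution map that reads off which samples trained a deployed model and turns their noise against the learner.
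\end{abstract}

\section{Introduction}

A lender that publishes a credit score changes who applies for loans. A school that flags students as likely to drop out changes who drops out. In such settings the data depends on the model, and the model is in turn fit to the data. Perdomo, Zrnic, Mendler-D\"unner, and Hardt \cite{PZMH20} call this \emph{performative prediction}. They proposed \emph{performative stability} as a goal: retraining on the data that a predictor induces should not improve on that predictor.

A single stable model need not exist when the population responds discontinuously. Farina and Perdomo \cite{FP26a} showed that, for convex losses, no-regret learning nevertheless finds an approximately stable \emph{mixture} of models. In \cite{FP26b} they turned to the cost of doing so. Their cutting-plane method reaches accuracy $\eps$ in dimension $d$ with $\widetilde O(d\log(1/\eps))$ deployments and $\widetilde O(d/\eps^2)$ samples. They proved that the first number is nearly optimal at high accuracy. They left open how many samples are needed and how the two resources interact.

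Their lower bound imports hard instances from convex optimization, so it cannot reveal any cost that is specific to feedback. Such a cost is easy to miss, because the dimension-free rates of the two problems agree up to a constant factor. We therefore ask a finer question.
\begin{center}
\emph{What is the smallest stability gap that can be guaranteed with $K$ deployments\\ and $N$ samples, and how much of it is due to feedback?}
\end{center}
The answer has a closed form. It shows that feedback quadruples the effective variance of the samples, and that the usual way of using a batch of samples is not optimal.

\subsection{Our Contributions}

Let $\Theta\subset\R^d$ be compact and convex, and let the loss $\ell(z;\theta)$ be convex and differentiable in $\theta$. Deploying $\theta$ produces samples $z\sim\cD(\theta)$. The distribution map $\cD(\cdot)$ is fixed, unknown, and possibly discontinuous.

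\begin{definition}[Stability gap \cite{FP26b}]
The stability gap of a finitely supported distribution $\mu$ on $\Theta$ is
\[
\GapPS(\mu)=\max_{u\in\Theta}\ \E_{\theta\sim\mu}\E_{z\sim\cD(\theta)}[\ell(z;\theta)-\ell(z;u)].
\]
\end{definition}

Since the learner's final product is a randomized predictor, we let each deployment be a randomized predictor too. Our first result determines the value of the resulting problem.

\begin{theorem*}[Informal]
The best expected gap achievable with $K$ deployments and $N$ samples, where $2K$ divides $N$, is given by the formula in the abstract. It is attained by an A/B test whose two arms run projected gradient descent independently.
\end{theorem*}

Minibatch gradient descent and the algorithm of \cite{FP26b} instead deploy one model at a time and keep only the average gradient of each batch. We call such learners \emph{pooled}. We determine their exact value as well, and it is strictly larger. For batches of size one, pooling is no restriction, and we obtain the exact minimax gap for every sample budget $N$.

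Our second result concerns the assumption made in \cite{FP26b}, that all sample gradients are bounded.

\begin{theorem*}[Informal]
If $\norm{\nabla\ell}\le G$, the minimax gap equals $GR/\sqrt{K+1}$ for all $N\ge4K$, and is strictly larger for $N\le 4K-4$. With unlimited deployments, it lies between $2GR/(\sqrt N+2)$ and $2GR/(\sqrt N+1)$.
\end{theorem*}

To leading order, then, there is no tradeoff. One needs $G^2R^2/\eps^2$ deployments and $4G^2R^2/\eps^2$ samples, and a single learner achieves both. A pooled learner cannot achieve both.

\subsection{Problem Background and Overview of Our Techniques}

\paragraph{Technical Background.}
Write $S(\theta)=\E_{z\sim\cD(\theta)}\nabla\ell(z;\theta)$. As observed in \cite{FP26b}, convexity gives
\begin{equation}\label{eq:evi}
\GapPS(\mu)\le\GapEVI(\mu):=\max_{u\in\Theta}\E_{\theta\sim\mu}\ip{S(\theta)}{\theta-u},
\end{equation}
with equality for affine losses. The right side is the gap of an expected variational inequality \cite{EVI}, or the residual of an accuracy certificate \cite{NOR10}.

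Against a comparator $u$ fixed in advance, minibatch gradient descent achieves $R\sqrt{G^2/K+\sigma^2/N}$ in expectation. This suffices for convex optimization, and it is the type of in-expectation guarantee given in \cite{FP26a}. The stability gap, however, chooses $u$ after the mixture is known. The standard analysis \cite{NJLS09} pays for this with a further term of order $\sigma R/\sqrt N$. So the order of the dimension-free rate is known. The issue is whether this further term is real, given that a learner may hold out data, add noise, or reweight its models afterwards.

\paragraph{Our Techniques.}
The further term comes from the correlation between a run's final model and its own sampling noise. Our algorithm uses two independent runs, and its analysis pairs the noise of each run with the final model of the \emph{other}. This cancels the correlation. The idea is related to cross-fitting \cite{Che18} and to the auxiliary iterates of \cite{NJLS09}.

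For the lower bound, the mean gradient points away from a hidden target, and the noise in each sample is a fresh vector from a large hidden dictionary. A model trained on a sample is correlated with that sample's noise vector. The map can therefore identify the training samples from the model alone, although it has no memory. It then moves the target along their noise, in the direction opposite to the learner's step. The learner cannot undo this, since it sees only the sum of signal and noise. We prove that every model it can construct stays far from the target assigned to that model.

\subsection{Further Related Work and Discussion}

\paragraph{Oracle Complexity.}
For noiseless nonsmooth convex optimization, the exact value $GR/\sqrt{K+1}$ is due to Drori and Teboulle \cite{DT16}. Our formula reduces to it as $\sigma\to0$. Obozov and Gasnikov \cite{OG26} give the order of the noiseless complexity in every dimension, and Marsden et al.\ \cite{MOSZ25} study dimension-dependent rates with noise. For Lipschitz distribution maps, stochastic methods and their deployment counts go back to \cite{MPZH20}. We know of no earlier exact value, or sharp leading constant, for stability under arbitrary feedback with noisy samples.

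\paragraph{Tracing Samples.}
Identifying samples through their correlation with an output is the idea behind lower bounds in privacy and adaptive data analysis \cite{HU14,DSSUV15}. Lower bounds on the generalization of gradient descent also decode the training set from the iterate \cite{SSK24}. Our map has to succeed against every learner, and may lose no constant factor. The difference between choosing the comparator before and after the output is studied for saddle-point problems in \cite{BGM23}.

\paragraph{What Remains Open.}
Our exact lower bounds use a dimension that is at least exponential in $N$. Theorem~\ref{thm:dimension} recovers the leading terms in much smaller dimension, but we do not determine the constant for a fixed $d$. If each deployment must be a single model and the learner may use individual samples, we determine the value exactly for $K=N$, and only up to a factor $2/\sqrt3$ for the other divisors $K$ of $N$. We do not treat the faster rates for strongly convex losses.

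\section{The Minimax Value of Performative Stability}

Throughout, $\Theta\subseteq B_2(0,R)$, norms are Euclidean, $G,\sigma,R>0$, and $K,N\ge1$. We consider three alternative assumptions, each required for all $\theta\in\Theta$:
\begin{align}
&\norm{S(\theta)}\le G\quad\text{and}\quad\E_{z\sim\cD(\theta)}\norm{\nabla\ell(z;\theta)-S(\theta)}^2\le\sigma^2,\tag{A1}\label{A1}\\
&\norm{\nabla\ell(z;\theta)}\le G\quad\text{for all }z,\tag{A2}\label{A2}\\
&\E_{z\sim\cD(\theta)}\norm{\nabla\ell(z;\theta)}^2\le G^2.\tag{A3}\label{A3}
\end{align}
Assumption \eqref{A2} is that of \cite{FP26b}, and it implies \eqref{A3}.

\begin{definition}[Learners]
A \emph{$(K,N)$-learner} makes at most $K$ deployments. In each, it chooses a list of models, repetitions allowed, and receives an independent sample from $\cD(\theta)$ for each entry $\theta$. The lists have total length at most $N$. A \emph{pooled learner with batch size $n$} deploys a single model each time and receives only the average of $n$ sample gradients. Learners may be adaptive and randomized. They output any finitely supported mixture $\mu$, which may include models that were never deployed.
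\end{definition}

For a given assumption, let
\[
\Val_d(K,N)=\sup_{\Theta\subset\R^d,\ \ell}\ \inf_{(K,N)\text{-learners}}\ \sup_{\cD}\ \E\,\GapPS(\mu),\qquad \Val(K,N)=\sup_d\Val_d(K,N).
\]
Define $\Pool(K,n)$ in the same way for pooled learners with $K$ deployments. Unlimited deployments correspond to $K=N$. The gap of a mixture can be negative, and we do not truncate it. All results below also hold with $\GapEVI$ in place of $\GapPS$.

\begin{theorem}[Exact value]\label{thm:main}
Under \eqref{A1},
\begin{equation}\label{eq:main}
\Val(K,N)\ \ge\ R\left(\frac1{G^2}+\frac1{G^2/K+4\sigma^2/N}\right)^{-1/2},
\end{equation}
with equality whenever $2K$ divides $N$.
\end{theorem}

\begin{theorem}[Pooled learners and exact sample complexity]\label{thm:pooled}
Under \eqref{A1}, with $s=\sigma/\sqrt n$,
\begin{equation}\label{eq:pooled}
\Pool(K,n)=R\left(\frac1{G^2}+\frac{K}{\big(s+\sqrt{G^2+s^2}\big)^2}\right)^{-1/2}.
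\end{equation}
Moreover, $\Val(N,N)=\Pool(N,1)$ for every $N$.
\end{theorem}

To compare the two formulas at $N=Kn$, note that
\[
G^2+4s^2<\big(s+\sqrt{G^2+s^2}\big)^2\le\tfrac43(G^2+4s^2).
\]
Pooling is thus strictly suboptimal for every even $n$, and never loses more than a factor $2/\sqrt3$.

\begin{theorem}[Bounded gradients]\label{thm:bounded}
The following hold under \eqref{A2}, and also under \eqref{A3}.
\begin{enumerate}
\item[(i)] $\Val(K,N)=GR/\sqrt{K+1}$ if $N\ge4K$, and $\Val(K,N)>GR/\sqrt{K+1}$ if $N\le4K-4$.
\item[(ii)] $\dfrac{2GR}{\sqrt N+2}\le\Val(N,N)\le\dfrac{2GR}{\sqrt N+1}$.
\item[(iii)] For fixed $n\ge2$, $\liminf_{K\to\infty}\sqrt K\,\Pool(K,n)\ge GR\sqrt{n/(n-1)}$.
\end{enumerate}
In particular, $\Val(K,N)\sim GR\max\{1/\sqrt K,\,2/\sqrt N\}$ as $K,N\to\infty$.
\end{theorem}

By (ii), the number of samples needed for expected gap $\eps<GR$ lies between $(2GR/\eps-2)^2$ and $\lceil(2GR/\eps-1)^2\rceil$.

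The last theorem shows that the factor $4$ does not depend on a huge dimension. Its first part includes the high-accuracy regime, where $N$ is arbitrarily large compared with $d$.

\begin{theorem}[Smaller dimensions]\label{thm:dimension}
Fix $G,\sigma,R$.
\begin{enumerate}
\item[(i)] Under \eqref{A3}, $\Val_d(N,N)\sim2GR/\sqrt N$ as $\min\{d,N\}\to\infty$.
\item[(ii)] Under \eqref{A1}, $\Val_d(K,N)\sim R\sqrt{G^2/K+4\sigma^2/N}$ if $2K$ divides $N$, $K\to\infty$, and $d/(K^3\log N)\to\infty$.
\end{enumerate}
\end{theorem}

We prove Theorems~\ref{thm:main}--\ref{thm:bounded} in the next two sections, and Theorem~\ref{thm:dimension} in Appendix~\ref{app:dimension}.

\section{Optimal Algorithms for Finding Stable Mixtures}

\subsection{Algorithm Overview}

Let $\Pi$ be the Euclidean projection onto $\Theta$, and put $\theta_0=\Pi(0)$. Then $\norm{\theta_0-u}\le R$ for all $u\in\Theta$.

A \emph{run} has a length $m$, a batch size $n$, a step size $\eta$, and an end weight $\omega\ge0$. For $t=0,\dots,m-1$, it deploys $\theta_t$, averages $n$ fresh sample gradients to obtain $g_t$, and sets $\theta_{t+1}=\Pi(\theta_t-\eta g_t)$. It gives weight $1$ to each of $\theta_0,\dots,\theta_{m-1}$ and weight $\omega$ to the undeployed model $\theta_m$. Each algorithm below outputs the models of its runs, with these weights normalized.

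\paragraph{Algorithm 1: Twin Runs.}
Given $K$, $n$, and $B>0$, perform two independent runs side by side, each with length $K$, batch size $n$, and
\[
\omega=B^2/G^2,\qquad\eta=R/\big(B\sqrt{K+\omega}\big).
\]
This uses $K$ deployments and $2Kn$ samples.

\paragraph{Algorithm 2: One Pooled Run.}
Given $K$ and $n$, put $s=\sigma/\sqrt n$, $B=\sqrt{G^2+s^2}$, and $T=K+(B+s)^2/G^2$. Perform one run with length $K$, batch size $n$, and
\[
\omega=B(B+s)/G^2,\qquad \eta=R/\big(B\sqrt T\big).
\]
Give $\theta_0$ the additional weight $\omega_0=s(B+s)/G^2$. The total weight is $T$.

\paragraph{Algorithm 3: Twin Runs with a Random Split.}
Given $N$, draw $m$ uniformly from $\{0,\dots,N\}$. Perform two independent runs of lengths $m$ and $N-m$, with batch size $1$ and $\eta=R/(G\sqrt N)$. Their end weights are $\sqrt{N-m}$ and $\sqrt m$, respectively.

\subsection{Guarantees}

\begin{proposition}\label{prop:upper}
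In every dimension, $\E\,\GapEVI(\mu)$ is at most
\begin{enumerate}
\item[(a)] the right side of \eqref{eq:main}, for Algorithm 1 under \eqref{A1} with $N=2Kn$ and $B^2=G^2+2\sigma^2/n$;
\item[(b)] $GR/\sqrt{K+1}$, for Algorithm 1 under \eqref{A3} with $n=2$ and $B=G$;
\item[(c)] the right side of \eqref{eq:pooled}, for Algorithm 2 under \eqref{A1};
\item[(d)] $2GR/(\sqrt N+1)$, for Algorithm 3 under \eqref{A3}.
\end{enumerate}
\end{proposition}

\subsection{Analysis}

\paragraph{One Run.}
Write $S_t=S(\theta_t)$ and $\xi_t=g_t-S_t$. Define
\begin{gather*}
F(u)=\sum_{t<m}\ip{S_t}{\theta_t-u}+\omega\ip{S_m}{\theta_m-u},\qquad
Q=\sum_{t<m}\norm{g_t}^2+\omega^2\norm{S_m}^2,\\
W=\sum_{t<m}\xi_t,\qquad X=\sum_{t<m}\ip{\xi_t}{\theta_t},\qquad y=\theta_m-\eta\omega S_m.
\end{gather*}
The point $y$ is one further step, taken only in the analysis. The $\xi_t$ are martingale differences. Hence $\E W=0$, $\E X=0$, $\E\norm W^2=\sum_t\E\norm{\xi_t}^2$, and $\E\norm{g_t}^2=\E\norm{S_t}^2+\E\norm{\xi_t}^2$.

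For $u\in\Theta$ we have $\norm{\theta_{t+1}-u}^2\le\norm{\theta_t-u}^2-2\eta\ip{g_t}{\theta_t-u}+\eta^2\norm{g_t}^2$, and the step to $y$ satisfies the analogous identity. Summing gives
\begin{equation}\label{eq:run}
F(u)\le\frac{R^2}{2\eta}+\frac\eta2Q-X+\ip Wu-\frac{\norm{u-y}^2}{2\eta}.
\end{equation}

\paragraph{Two Runs.}
The key step is to use the last term of \eqref{eq:run} for one run to absorb the noise of the other.

\begin{lemma}\label{lem:twin}
For two independent runs with fixed lengths and the same step size,
\[
\E\max_{u\in\Theta}\big[F^1(u)+F^2(u)\big]\le\frac{R^2}\eta+\frac\eta2(C^1+C^2),
\]
where, for each run, $C=\sum_{t<m}\big(\E\norm{S_t}^2+2\E\norm{\xi_t}^2\big)+\omega^2\E\norm{S_m}^2$.
\end{lemma}

\begin{proof}
For every $u$,
\[
\ip{W^1}u-\frac{\norm{u-y^2}^2}{2\eta}\le\ip{W^1}{y^2}+\frac\eta2\norm{W^1}^2,
\]
and likewise with the runs exchanged. Add \eqref{eq:run} for the two runs and apply these bounds. The result no longer depends on $u$. By independence, $\E\ip{W^1}{y^2}=\E\ip{W^2}{y^1}=0$. Finally, $\E[Q+\norm W^2]=C$.
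\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:upper}]
(a, b) In both cases $\E\norm{S_t}^2+2\E\norm{\xi_t}^2\le B^2$. In case (b) this is because, for $n=2$, the left side is the second moment of one sample gradient. So $C\le KB^2+\omega^2G^2=B^2(K+\omega)$ for each run. Divide Lemma~\ref{lem:twin} by the total weight $2(K+\omega)$ to get
\[
\E\,\GapEVI(\mu)\le\frac{RB}{\sqrt{K+\omega}}=R\left(\frac1{G^2}+\frac K{B^2}\right)^{-1/2}.
\]

(c) Drop the last term of \eqref{eq:run}. For all $u\in\Theta$,
\[
F(u)+\omega_0\ip{S_0}{\theta_0-u}\le\frac{R^2}{2\eta}+\frac\eta2Q-X+\ip W{\theta_0}+R\norm{W-\omega_0S_0}.
\]
We have $\E Q\le KB^2+\omega^2G^2=B^2T$. Since $S_0$ is deterministic, $\E\norm{W-\omega_0S_0}^2\le Ks^2+\omega_0^2G^2=s^2T$. The right side therefore has expectation at most $R(B+s)\sqrt T$. Dividing by $T$ gives \eqref{eq:pooled}.

(d) Let $q_t=\E\norm{S_t}^2$ for a run that is never stopped. The step size does not depend on the length, so $q_t$ is the same for every run that reaches $\theta_t$. By \eqref{A3}, a run of length $m$ has
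\[
C\le2G^2m-\sum_{t<m}q_t+(N-m)q_m.
\]
Each run's length is uniform on $\{0,\dots,N\}$. Both $\sum_{t<m}q_t$ and $(N-m)q_m$ then have mean $\sum_{t\le N}(N-t)q_t/(N+1)$. So the bound of Lemma~\ref{lem:twin} has mean at most $R^2/\eta+\eta G^2N=2GR\sqrt N$. That bound is nonnegative for every split, and the total weight is $N+\sqrt m+\sqrt{N-m}\ge N+\sqrt N$. Dividing proves the claim.
\end{proof}

\section{A Matching Lower Bound}

We use $\Theta=B_2(0,R)$ and the affine loss $\ell(z;\theta)=\ip z\theta$. A sample is then its own gradient, and \eqref{eq:evi} is an equality.

\begin{proposition}\label{prop:lower}
Consider either $(K,N)$-learners, with $\Gamma$ the right side of \eqref{eq:main}, or pooled learners with $N=Kn$, with $\Gamma$ the right side of \eqref{eq:pooled}. For every $\alpha>0$ and all sufficiently large $d$, there is a probability distribution over distribution maps such that:
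\begin{enumerate}
\item[(a)] every map satisfies \eqref{A1}, and all of its samples satisfy $\norm z^2\le G^2+\sigma^2$;
\item[(b)] every learner of the given type has $\GapPS(\mu)\ge(1-\alpha)\Gamma$ with probability at least $1-\alpha$.
\end{enumerate}
\end{proposition}

\subsection{The Hard Instance}

\paragraph{Parameters.}
Rescaling the samples, we may assume $G=1$. Define $a\ge0$ and $b>0$ by
\begin{align}
&a=\frac N{N+4\sigma^2K},\quad b=\frac{1-a}{2\sigma}&&\text{for $(K,N)$-learners},\label{eq:ab1}\\
&a=0,\quad nb^2+2\sigma b=1&&\text{for pooled learners}.\label{eq:ab2}
\end{align}
In both cases $\Gamma=R/\sqrt{1+Ka^2+Nb^2}$. Rescaling $\Theta$, we may assume $R^2=1+Ka^2+Nb^2$, so that $\Gamma=1$.

Fix a small $\delta>0$ and put $L=\lceil\delta^{-2}\rceil$. Constants in $O(\cdot)$ depend only on $K,N,\sigma$. The dimension is chosen after $\delta$.

\paragraph{Records and Labels.}
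Each possible noise vector will be indexed by the training history behind it. A \emph{label} is a pair $(r,\iota)$ of a record $r$ and a \emph{tag} $\iota\in\{1,\dots,L\}$. A \emph{record of level $k$}, for $0\le k\le K$, is a set
\[
r=\{0,\dots,k\}\cup A,
\]
where $A$ consists of at most $N$ labels $(r',\iota)$, each with $r'\subseteq r$ and $r'$ of level less than $k$. This is a definition by induction on $k$, and it yields finitely many records. The intersection of two records is a record.

Let $\cI$ consist of $0,\dots,K$ and all labels. Define $c\in\R^{\cI}$ by $c_0=1$, $c_k=a$ for $1\le k\le K$, and $c_\beta=b$ for labels $\beta$. For $w\in\R^\cI$, let $w_r$ agree with $w$ on $r$ and vanish elsewhere. Note that $\norm{c_r}\le R$.

\paragraph{The Map.}
Let $Z$ be a matrix with independent rows $\zeta_i\sim N(0,I_d/d)$, $i\in\cI$. The \emph{target} of a record is
\[
u(r)=Z^\top c_r=\sum_{i\in r}c_i\zeta_i.
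\]
Fix a finite $\delta$-net of $\Theta$. For each net point $x$, draw an independent shift $\tau_x$ uniformly from $[0,\delta)$. Let $\operatorname{rd}_x$ round each coordinate of a vector down to $\tau_x+\delta\mathbb Z$. The matrix $Z$ and the shifts determine $\cD(\theta)$ as follows.
\begin{enumerate}
\item Let $x$ be the net point nearest to $\theta$, with a fixed rule for ties, and put $Y=\operatorname{rd}_x(Zx)$.
\item Let $r$ be the smallest record containing $J=\{i:|Y_i|>\delta\}$. If no record contains $J$, return $z=0$.
\item Put $D=\norm x^2-2\ip{c_r}Y+\norm{c_r}^2$ and $h=\max\{1,D\}^{-1/2}\in(0,1]$.
\item Draw a uniform tag $\iota$ and return
\[
z=h\,(x-u(r))+\sigma\zeta_{(r,\iota)}.
\]
\end{enumerate}
We call $r$ the record of $\theta$, and $(r,\iota)$ the label of the sample.

\paragraph{The Map Is Admissible.}
Let $\mathcal E$ be the event $\norm{ZZ^\top-I}_{\rm op}\le\delta$. Its probability tends to $1$ as $d\to\infty$. By construction,
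\begin{equation}\label{eq:outside}
|\ip x{\zeta_i}|\le2\delta\qquad\text{for all }i\notin r.
\end{equation}
On $\mathcal E$, the average of $\zeta_{(r,\iota)}$ over the tags has squared norm at most $(1+\delta)/L$. Also, $c_r$ has $O(1)$ nonzero entries. Hence
\begin{equation}\label{eq:mean}
D=\norm{x-u(r)}^2+O(\delta),\qquad S(\theta)=h\,(x-u(r))+O(\delta).
\end{equation}
So $\norm{S(\theta)}\le1+O(\delta)$, and the variance is at most $(1+\delta)\sigma^2$. The label $(r,\iota)$ does not belong to $r$, so \eqref{eq:outside} and $\mathcal E$ give $\ip{x-u(r)}{\zeta_{(r,\iota)}}=O(\delta)$. Therefore $\norm z^2\le1+\sigma^2+O(\delta)$.

Part (a) of Proposition~\ref{prop:lower} follows after conditioning on $\mathcal E$ and dividing all samples by a fixed number $1+O(\delta)$. These changes have a vanishing effect on part (b), so we analyze the map without them.

\subsection{What the Learner Can Know}

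Fix a learner. After it outputs $\mu$, let it draw one model from $\mu$. We treat this \emph{test model} as deployment $K+1$, from which no sample is taken.

If sample $j$ has net point $x_j$, record $r_j$, factor $h_j$, and label $\beta_j$, then
\begin{equation}\label{eq:obs}
z_j=h_jx_j+Z^\top o_j,\qquad o_j=\sigma e_{\beta_j}-h_jc_{r_j}\in\R^\cI.
\end{equation}
Call the $o_j$ the \emph{observed directions}. For a pooled learner, the observed directions are instead the averages of the $o_j$ over each batch.

We compare the real interaction with an \emph{ideal interaction}, which uses the same $Z$, shifts, tags, and learner randomness. The only difference is in step 1. The first time a net point $x$ is used, the ideal interaction sets $Y=\operatorname{rd}_x(PZx)$, where $P$ is the orthogonal projection onto the span of the directions observed in earlier deployments. It reuses this $Y$ whenever $x$ recurs.

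\begin{lemma}[Coupling]\label{lem:coupling}
With probability at least $1-(N+1)|\cI|R/(\delta\sqrt d)$, we have $\operatorname{rd}_x(PZx)=\operatorname{rd}_x(Zx)$ at every first use of a net point in the ideal interaction. On this event the two interactions coincide.
\end{lemma}

\begin{proof}
Condition on the learner's randomness and on the ideal history before a deployment, including the tags and shifts used so far. In the ideal interaction, $r_j$ and $h_j$ depend on $Z$ only through earlier observations. By \eqref{eq:obs} and induction, the history reveals $Z$ only through adaptively chosen linear measurements $Z^\top o$. By Gaussian conditioning, $PZ$ is known, and $(I-P)Z$ has the law of $(I-P)Z'$ for an independent copy $Z'$ of $Z$.

The next net points are determined by what we have conditioned on. For each new one, every coordinate of $Zx-PZx$ is thus a centered Gaussian of variance at most $R^2/d$. The shift $\tau_x$ is still independent of $Z$ and the history. Two numbers at distance $t$ are rounded differently with probability at most $t/\delta$. A union bound over the coordinates and over at most $N+1$ net points proves the first claim. The second follows by induction over deployments.
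\end{proof}

Let $r^{(k)}$ consist of $0,\dots,k-1$ and the labels of all samples taken before deployment $k$. Put $r^*=r^{(K+1)}$.

\begin{lemma}[Records contain only past samples]\label{lem:records}
In the ideal interaction, $r^{(k)}$ is a record, and every model in deployment $k$ has a record contained in $r^{(k)}$. If the learner is pooled and all tags are distinct, then each such record contains all or none of the labels of each batch.
\end{lemma}

\begin{proof}
We use induction on $k$. Every earlier sample has $r_j\subseteq r^{(k-1)}$, so $r^{(k)}$ is a record. It contains the supports of all earlier $o_j$. It therefore contains the support of $PZx$, and hence $J$, because $0$ is rounded into $(-\delta,0]$.

For a pooled learner, the earlier observed directions are constant on the labels of each batch, by induction. So are $PZx$ and $Y$. Thus $J$ contains all or none of each batch. The labels of the smallest record containing $J$ are those in $J$, together with those in $r'$ for $(r',\iota)\in J$. This proves the second claim.
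\end{proof}

The next lemma contains the calculation that gives the exact constants. It provides a direction that the learner has not observed, but along which the target is large.

\begin{lemma}[An unobserved direction]\label{lem:direction}
Suppose all tags in the ideal interaction are distinct, and let $r$ be the record of the test model. There is $w\in\R^\cI$ with
\[
\ip w{o_j}=0\ \text{ for all } j,\qquad\norm{w_r}=1,\qquad\ip w{c_r}\ge1,\qquad\norm w_1=O(1).
\]
\end{lemma}

\begin{proof}
The condition $\ip w{o_j}=0$ reads
\begin{equation}\label{eq:recursion}
w_{\beta_j}=\frac{h_j}\sigma\ip w{c_{r_j}}.
\end{equation}
If $\beta_j\in r$, then $r_j\subseteq r$. We can therefore first construct $w$ on $r$. We start with $w=e_0$ and fill in nonnegative entries in stages. Writing $H=\ip wc$ for the current vector, we ensure that $H\ge\norm w$ after each stage. An entry filled in by \eqref{eq:recursion} lies in $[0,H/\sigma]$, because $h_j\le1$.

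\emph{General learners.} Let $r$ have level $k$. At stage $i=0,\dots,k-1$, use \eqref{eq:recursion} to fill in all labels $\beta_j\in r$ for which $r_j$ has level $i$. The entries on these $r_j$ are already set. Let the new entries sum to $T$, and call the new vector $w'$. Then $\norm{w'}^2\le H(H+T/\sigma)$, while
\[
H'=H+bT=(1-\sigma b)H+\sigma b\,(H+T/\sigma).
\]
By the AM--GM inequality and \eqref{eq:ab1},
\[
H'^2\ge4\sigma b(1-\sigma b)\,H(H+T/\sigma)\ge(1-a^2)\norm{w'}^2.
\]
Finish the stage by setting coordinate $i+1$ to $a\norm{w'}^2/H'$. This multiplies both $H'$ and $\norm{w'}^2$ by $1+a^2\norm{w'}^2/H'^2$. The ratio $H'^2/\norm{w'}^2$ therefore increases by exactly $a^2$, and is again at least $1$.

\emph{Pooled learners.} Keep $w_1=\dots=w_K=0$. By Lemma~\ref{lem:records}, the labels of $r$ form whole batches. Fill them in by \eqref{eq:recursion}, one batch per stage, in chronological order. The $n$ new entries have a common value $q\in[0,H/\sigma]$. So $\norm w^2$ increases by $nq^2$. By \eqref{eq:ab2}, $H^2$ increases by
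\[
nq(2bH+nb^2q)\ge nq^2(2\sigma b+nb^2)=nq^2.
\]

In both cases, normalize so that $\norm{w_r}=1$. Then fill in the labels of the samples outside $r$ by \eqref{eq:recursion}, in chronological order, and leave all other entries at zero. We have $\norm{w_r}_1=O(1)$, and each of these at most $N$ steps multiplies $\norm w_1$ by at most $1+\norm c_\infty/\sigma$.
\end{proof}

\subsection{Putting the Pieces Together}

\begin{proof}[Proof of Proposition~\ref{prop:lower}(b)]
Consider the event that $\mathcal E$ holds, all tags are distinct, and the event of Lemma~\ref{lem:coupling} holds. For large $d$, it has probability $1-O(\delta)$. On this event, let $\theta$ be the test model, with associated $x$, $r$, and $h$, and take $w$ from Lemma~\ref{lem:direction}.

First we show that $x$ is far from its target. Let $P$ be the projection at the first use of $x$. Then $\ip w{PZx}=0$. Also $\norm{Zx-PZx}_\infty<\delta$, since the two vectors round to the same point. Thus $\ip w{Zx}=O(\delta)$, and \eqref{eq:outside} gives $\ip{w_r}{Zx}=O(\delta)$. By $\mathcal E$, the vector $v=Z^\top w_r$ satisfies
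\[
\norm v\le1+\delta,\qquad\ip vx=O(\delta),\qquad\ip v{u(r)}\ge1-O(\delta).
\]
Hence $\norm{x-u(r)}\ge1-O(\delta)$.

Next we choose a comparator. Let $u^*$ be the projection onto $\Theta$ of
\[
\zeta_0+a\sum_{k=1}^K\zeta_k+b\sum_j\zeta_{\beta_j},
\]
where the last sum is over the labels in the real interaction. This point does not depend on the draw of the test model. On our event the displayed vector is $u(r^*)$, whose norm is at most $(1+\delta)R$. So $u^*=u(r^*)+O(\delta)$.

By Lemma~\ref{lem:records}, $u(r^*)-u(r)$ is a combination of $O(1)$ vectors $\zeta_i$ with $i\notin r$. By \eqref{eq:outside} and $\mathcal E$, its inner product with $x-u(r)$ is $O(\delta)$. Now \eqref{eq:mean} gives
\[
\ip{S(\theta)}{\theta-u^*}\ge\frac{\norm{x-u(r)}^2}{\sqrt{\max\{1,D\}}}-O(\delta)\ge1-O(\delta).
\]
By Markov's inequality, with probability $1-O(\sqrt\delta)$ this bound holds for all $\theta$ outside a set of $\mu$-mass $\sqrt\delta$. On $\mathcal E$, the left side is at least $-O(1)$ for every $\theta$. Therefore $\GapPS(\mu)\ge1-O(\sqrt\delta)$ with probability $1-O(\sqrt\delta)$. Choose $\delta$ small enough.
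\end{proof}

For the affine loss, the gap is always at least $-2GR$. Letting $\alpha\to0$ in Proposition~\ref{prop:lower} thus shows that the minimax expected gap is at least $\Gamma$.

\begin{proof}[Proof of Theorems~\ref{thm:main} and \ref{thm:pooled}]
Combine Propositions~\ref{prop:upper}(a, c) and \ref{prop:lower}. For the last claim of Theorem~\ref{thm:pooled}, note that a pooled learner with $N$ deployments and batch size $1$ is an $(N,N)$-learner. Conversely, samples and gradients coincide for the affine loss, so such a pooled learner can simulate any $(N,N)$-learner on the hard instance.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:bounded}]
The upper bounds are Proposition~\ref{prop:upper}(b, d). For the lower bounds, take $G=R=1$. Apply Proposition~\ref{prop:lower} with any $\sigma\in(0,1)$ and with the mean gradient bounded by $\sqrt{1-\sigma^2}$. By its part (a), these instances satisfy \eqref{A2}.

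(i) Formula \eqref{eq:main} gives
\[
\Gamma^{-2}=\frac1{1-\sigma^2}+\frac1{(1-\sigma^2)/K+4\sigma^2/N}=K+1+\Big(K+1-\frac{4K^2}N\Big)\sigma^2+O(\sigma^4).
\]
Letting $\sigma\to0$ gives the lower bound $1/\sqrt{K+1}$. If $N\le4K-4$, the coefficient of $\sigma^2$ is negative, so a small $\sigma$ gives a strictly larger bound.

(ii) Use \eqref{eq:pooled} with $n=1$ and $K=N$, which applies to all learners with $N$ samples. Put $q=1/\sqrt{2N}$ and $\sigma=(1-q)/(1+q)$. Then
\[
4\Gamma^{-2}=\frac4{1-\sigma^2}+\frac{4N}{(1+\sigma)^2}=(1+q)^2\Big(N+\frac1q\Big)=N+2\sqrt{2N}+\frac52+q\le(\sqrt N+2)^2.
\]

(iii) Use \eqref{eq:pooled}, let $K\to\infty$, and then let $\sigma^2\uparrow1/(n-1)$. The quantity $s+\sqrt{1-\sigma^2+s^2}$ tends to $\sqrt{n/(n-1)}$.

For the final claim, the lower bounds are those just proved. The upper bound is (i) with $\min\{K,\lfloor N/4\rfloor\}$ deployments.
\end{proof}

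\appendix
\section{Proofs for Smaller Dimensions}\label{app:dimension}

The upper bounds in Theorem~\ref{thm:dimension} follow from Proposition~\ref{prop:upper}. For the lower bounds we keep the affine loss, and make all but a bounded number of samples uninformative.

\begin{lemma}\label{lem:thin}
For every $\alpha>0$ there are $M$ and $d_0$ with the following property. For $N\ge M$ and $d\ge d_0$, there is a random map on $B_2(0,R)\subset\R^d$ satisfying \eqref{A3} and $\norm S\le G\sqrt{M/N}$, on which every learner with $N$ samples has expected gap at least $(2-\alpha)GR/\sqrt N$.
\end{lemma}

\begin{proof}
Let $d$ be large in terms of $M$. By Proposition~\ref{prop:lower} and the proof of Theorem~\ref{thm:bounded}(ii), there is a random map with $\norm z\le G$ on which every learner with $M$ samples has gap at least $2GR/(\sqrt M+3)$ with probability at least $1-1/M$.

Put $p=(M-M^{7/8})/N$. Modify the map so that it returns $z/\sqrt p$ with probability $p$, and $0$ otherwise. The new map satisfies \eqref{A3}. Its mean gradients and gaps are $\sqrt p$ times the original ones.

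A learner with $N$ samples of the new map can be simulated with at most $\operatorname{Binomial}(N,p)$ samples of the original map. By Chebyshev's inequality, this number exceeds $M$ with probability at most $M^{-3/4}$. The expected gap is therefore at least
\[
\sqrt p\,GR\left(\big(1-2M^{-3/4}\big)\frac2{\sqrt M+3}-4M^{-3/4}\right).
\]
For large $M$, this is at least $(2-\alpha)GR/\sqrt N$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:dimension}]
Part (i) follows from Lemma~\ref{lem:thin}.

For part (ii), take $\Theta$ to be a product of balls of radii $R_1,R_2>0$, with $R_1^2+R_2^2=R^2$, in dimensions $d-d_0$ and $d_0$. Use an independent random map on each factor. The gap is the sum of the gaps of the two marginals of $\mu$. A learner for the product gives a learner for either factor by simulating the other.

On the second factor, use Lemma~\ref{lem:thin} with $\sigma$ in place of $G$. It contributes at least $(2-\alpha)\sigma R_2/\sqrt N$.

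On the first factor, use a noiseless instance of the kind introduced in \cite{Nem94}. Let $G_1^2=G^2-\sigma^2M/N$, so that \eqref{A1} holds for the product and $G_1\to G$. Draw uniformly random orthonormal vectors $v_0,\dots,v_K$, and put $\delta=\alpha R_1K^{-3/2}$. At $\theta$, return $G_1v_k$, where $k$ is the least maximizer of $\ip\theta{v_k}-2k\delta$.

Consider the modified interaction in which deployment $t$ maximizes only over $k\le t-1$. As before, treat a model drawn from $\mu$ as deployment $K+1$. The models in deployment $t$ depend only on $v_0,\dots,v_{t-2}$ and the learner's randomness. By concentration on the sphere, each of them satisfies $|\ip\theta{v_k}|<\delta$ for all $k\ge t-1$, except with total probability at most
\[
2(N+1)(K+1)\exp\left(-\frac{(d-d_0-K)\alpha^2}{2K^3}\right)=o(K^{-1/2}).
\]
When these inequalities hold, index $t-1$ beats every larger index in deployment $t$. The modified and real interactions then coincide. The test model has $\ip\theta{v_K}>-\delta$, so its maximizer $k$ satisfies $\ip\theta{v_k}\ge-(2K+1)\delta$. With $u^*=-R_1\sum_kv_k/\sqrt{K+1}$, we get
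\[
\ip{S(\theta)}{\theta-u^*}\ge G_1\left(\frac{R_1}{\sqrt{K+1}}-(2K+1)\delta\right).
\]
The first factor thus contributes at least $(1-O(\alpha)-o(1))\,GR_1/\sqrt K$ in expectation, with an absolute constant in $O(\alpha)$.

Choose $(R_1,R_2)$ proportional to $(G/\sqrt K,\,2\sigma/\sqrt N)$, add the two contributions, and let $\alpha\to0$.
\end{proof}

\end{document}
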